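# Closed-Loop Behavior of Quadratic Program Controllers with Vanishing Lyapunov Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—Controllers that enforce control Lyapunov function (CLF) inequalities through a quadratic program (QP) can be discontinuous where those inequalities vanish, which is the set to which they drive the system. This paper determines what the closed loop does there. We consider smooth data, a strictly convex cost, affine input constraints, and any number of unrelaxed CLFs with nondegenerate Hessians and a quadratic decrease margin. Under a Slater-type condition, the Krasovskii solutions are exactly the trajectories of a second QP, in which each vanished constraint is replaced by an equality. They are unique where the active constraints of that QP are linearly independent.**

**The main result holds near any compact part of the zero dynamics manifold on which the inverse dynamics QP is feasible with independent active constraints. There the applied input approaches the inverse dynamics input at a sharp square-root rate. With sampling period $h$ and measurement error $\delta$, the residual output error is $O(h+\delta^{2/3})$. The exponent $2/3$ is attained by worst-case noise whenever a CLF with two or more input channels has a nonzero multiplier in the inverse dynamics QP. A CLF with one channel has error $O(h+\delta)$. Applications are given to periodic gaits and to the compass gait biped.**

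## I. INTRODUCTION

Quadratic programs allow a robot to pursue several objectives while respecting limits on its torques and contact forces. A common design imposes one CLF inequality per objective and minimizes effort over the remaining inputs [2], [3]. The stability theorem for walking in [2] assumes that the resulting feedback is Lipschitz continuous, so the regularity of QP minimizers has received much attention.

Morris, Powell and Ames [13] isolated a difficulty specific to CLFs. When an objective is met, its constraint becomes $0\le0$. They gave sufficient conditions for continuity at such points. They also showed that the minimum-torque controller of the compass gait biped is discontinuous at a setpoint loaded by gravity. Every trajectory converges to that setpoint, so the discontinuity cannot be avoided.

This leaves open the questions for which continuity was wanted. Does the controller define a unique motion? Does the torque settle? What accuracy survives sampling and sensor noise? Is a gait still stabilized?

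In this paper we answer these questions without assuming continuity. We treat smooth, strictly convex QPs with unrelaxed CLF constraints satisfying the nondegeneracy assumptions A1 and A2 below. Theorem 3 identifies the closed loop under a Slater-type condition and gives uniqueness under linear independence.

The main result, Theorem 4, is local to the zero dynamics, and its only constraint qualification concerns the inverse dynamics QP there. It shows that the applied input approaches the inverse dynamics input even though the feedback jumps. It also measures the cost of the jump. Measurement error $\delta$ produces output error $O(\delta)$ under a Lipschitz CLF feedback, while the direct Lyapunov estimate for a bounded discontinuous one gives $O(\delta^{1/2})$. For QP controllers the worst case is $\delta^{2/3}$, and using one CLF per input channel restores $O(\delta)$. Theorem 5 applies these estimates to periodic gaits.

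## II. BACKGROUND

Consider the system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^m,\ u\in\mathbb R^n, \tag{1}$$

with cost and physical input set

$$\begin{aligned}\ell(x,u)&=\tfrac12(u-u_{\rm nom}(x))^TH(x)(u-u_{\rm nom}(x)),\\ U(x)&=\{u: A(x)u\le b(x),\ A_{\rm EQ}(x)u=b_{\rm EQ}(x)\}.\end{aligned} \tag{2}$$

All data are smooth, and $H(x)$ is symmetric positive definite.

### A. Literature on QP Controllers and Discontinuous Feedback

Continuity of min-norm controllers is treated in [8]. Mestres, Allibhoy and Cortés [12] survey and extend the regularity theory of optimization-based feedback. Without Slater's condition they obtain Filippov solutions under a boundedness hypothesis, with no guarantee of uniqueness. Agrawal, Lee and Panagou [1] obtain Lipschitz continuity by reformulating the program.

Reher, Kann and Ames [14] combine CLFs with inverse dynamics, and they report chatter and sensitivity to the loop rate in standard CLF-QPs. Taylor et al. [16] prove practical stability under sampling for a quadratically constrained replacement. Qualitative robustness of discontinuous feedback to measurement error, given a smooth CLF, is due to Ledyaev and Sontag [11]. Teel et al. [17] prove a hybrid stabilization theorem that assumes stability of the dynamics on the zero set of the CLF. Here those dynamics are identified for the unmodified QP, and sharp rates are obtained.

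Several classical ideas are used. Theorem 3 is an instance of the equivalent control method [18], with optimality selecting among the equivalent controls. The $1/t$ term in Theorem 4 parallels the smoothing of gradient flows [6], and its proof ends with a standard point-selection argument. The lower bound uses the extremal shift rule of Krasovskii and Subbotin [10].

### B. Additional Definitions

For a locally bounded feedback $u^*$, let

$$K(x)=\bigcap_{\delta>0}\overline{\rm conv}\ u^*(B_\delta(x)). \tag{3}$$

A *solution*, in the sense of Krasovskii, is an absolutely continuous $x(t)$ with a measurable $u(t)\in K(x(t))$ that satisfies (1) almost everywhere. Filippov solutions are a special case.

An *$(h,\delta)$-implementation* is a trajectory of (1) with $u=u^*(y_i)$ on $[t_i,t_{i+1})$. The sampling times $0=t_0<t_1<\cdots$ do not accumulate and have gaps at most $h$. The measured states satisfy $|y_i-x(t_i)|\le\delta$.

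A QP satisfies *Slater's condition* if its equality rows are independent and some feasible point satisfies every inequality strictly. It satisfies the *linear independence constraint qualification (LICQ)* if it is feasible and the rows active at its minimizer, equalities included, are independent. LICQ implies Slater's condition.

The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp a'$ when $ca'\le a\le Ca'$.

## III. TWO RESULTS FROM THE LITERATURE

### A. Perturbation of Quadratic Programs

**Theorem 1** ([5], [9], [15]): Consider a QP with positive definite cost and data smooth in $x$.

a) If Slater's condition holds at $x_0$, then it holds near $x_0$. There the minimizer is continuous and the Karush–Kuhn–Tucker (KKT) multipliers are uniformly bounded.

b) If LICQ holds at $x_0$, then it holds near $x_0$. There the minimizer and the unique multipliers are Lipschitz.

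In case a), the optimal value $W$ is locally Lipschitz. Along an absolutely continuous curve, for almost every $t$,

$$\dot W=\partial_x\mathcal L\cdot\dot x, \tag{4}$$

where the Lagrangian $\mathcal L$ is evaluated at the minimizer and at any KKT multiplier. To see both facts, freeze the multiplier. The function $x'\mapsto\min_u\mathcal L$ is then smooth, lies below $W$, and touches $W$ at $x$.

### B. Existence of Generalized Solutions

**Theorem 2** ([4], [7]): Let $u^*$ be locally bounded on an open set $X$. Then $K$ has closed graph, and $K(x)$ is the convex hull of the limits of $u^*(x_i)$ over sequences $x_i\to x$. A solution starts from each point of $X$, and it can be continued as long as it remains in a compact subset of $X$.

## IV. FEEDBACK VIA CONTROL LYAPUNOV FUNCTIONS

### A. Objectives and Standing Assumptions

There are $k$ objectives, with error vectors $\eta_j(x)$. We assume that $\eta=(\eta_1,\dots,\eta_k)$ is a smooth submersion and set $Z=\{\eta=0\}$. The following hold throughout, with smooth coefficients.

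**A1)** Along (1),
$$\dot\eta_j=F_j(x)\eta_j+G_j(x)v_j, \tag{5}$$
where $G_j$ has full column rank and $v_j=v_j(x,u)\in\mathbb R^{n_j}$ is affine in $u$ with matrix $B_j(x)$. We call $n_j$ the number of *input channels* of objective $j$.

**A2)** The smooth function $V_j(\eta_j)$ vanishes at $0$, is positive elsewhere, and has Hessian $P_j\succ0$ at $0$. For a given rate $\gamma_j>0$, the margin
$$q_j(x)=-\nabla V_j\cdot F_j\eta_j-2\gamma_jV_j$$
satisfies $q_j\ge c|\eta_j|^2$ on each compact set.

These assumptions cover the rapidly exponentially stabilizing CLFs (RES-CLFs) of [2], [13]. In the notation of [13], take $v=\mu+\frac1{2\varepsilon}G^TP_\varepsilon\eta$ and $\gamma=c_3/(2\varepsilon)$. The Riccati equation gives $q=\varepsilon^{-1}\eta^TI_\varepsilon(Q-c_3P)I_\varepsilon\eta$, so A2 holds whenever $c_3P\prec Q$. In general, feedback linearizability is not required.

With $s_j=G_j^T\nabla V_j$ we have

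$$\dot V_j+2\gamma_jV_j=s_j\cdot v_j-q_j. \tag{6}$$

A smooth invertible linear change of $v_j$ achieves $G_j^TP_jG_j=I$ without changing the programs below, and we assume this normalization. Taylor's formula writes $q_j$ as a quadratic form in $\eta_j$ with smooth coefficients. Hence, for bounded $x$ and $u$,

$$\begin{gathered}V_j\asymp q_j\asymp|\eta_j|^2,\qquad |s_j|+|\nabla q_j|\le C|\eta_j|,\\ \dot s_j=v_j+O(|\eta_j|),\qquad |\dot q_j|\le C|\eta_j|(|\eta_j|+|v_j|).\end{gathered} \tag{7}$$

We write $s,v,B$ for the stacked quantities, $V=\sum V_j$, and $\gamma=\min\gamma_j$.

### B. The CLF-QP and Its Companion Programs

The controller $u^*(x)$ is the minimizer of

$$\mathcal P(x)=\begin{cases}\operatorname{argmin}_{u\in U(x)}&\ell(x,u)\\ \text{subject to}& s_j(x)\cdot v_j(x,u)\le q_j(x),\quad j=1,\dots,k.\end{cases} \tag{8}$$

For $J\subset\{1,\dots,k\}$, let $\mathcal P_J(x)$ be obtained by replacing constraint $j$ with $v_j(x,u)=0$ for each $j\in J$. Denote its minimizer and value by $u_J$ and $W_J$. Since $q_j\ge0$,

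$$J\subset J'\quad\Longrightarrow\quad W_J\le W_{J'}. \tag{9}$$

Two choices of $J$ are important.

- The *inverse dynamics QP* $\bar{\mathcal P}$ has $J=\{1,\dots,k\}$, minimizer $\bar u$, and value $\bar W$. On $Z$ it minimizes $\ell$ over $U(x)$ subject to $\dot\eta=0$.
- The *effective QP* $\hat{\mathcal P}(x)$ has $J=J(x):=\{j:\eta_j(x)=0\}$, minimizer $\hat u$, and value $\hat W$. It equals $\mathcal P(x)$ wherever no objective is exactly met.

Call $x$ *admissible* if $\hat{\mathcal P}(x)$ satisfies Slater's condition, and *regular* if it satisfies LICQ.

The constraints are affine, so KKT multipliers exist whenever $\mathcal P_J(x)$ is feasible. Stationarity reads

$$\nabla_u\ell+B^Tp+A^T\beta+A_{\rm EQ}^T\chi=0,\qquad\beta\ge0. \tag{10}$$

Here $p_j$ is the multiplier of $v_j=0$ for $j\in J$, and $p_j=\lambda_js_j$ with $\lambda_j\ge0$ otherwise. Complementary slackness gives

$$p_j\cdot v_j=0\quad(j\in J),\qquad p_j\cdot v_j=\lambda_jq_j\ge0\quad(j\notin J). \tag{11}$$

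The multipliers of $\bar{\mathcal P}$ are denoted $(\nu,\bar\beta,\bar\chi)$. The vector $\nu_j$ measures how strongly the cost pulls against objective $j$.

### C. Identification and Uniqueness of Solutions

**Theorem 3:** Under A1 and A2, the set $X$ of admissible states is open and $u^*$ is locally bounded on it, so solutions exist. In $X$ the following hold.

a) Along every solution, $e^{2\gamma_jt}V_j$ is nonincreasing and $u(t)=\hat u(x(t))$ almost everywhere.

b) $\hat u(x)\in K(x)$ for every $x$. Thus the solutions are exactly the Carathéodory solutions of $\dot x=f+g\hat u$.

c) A solution that visits only regular states on $[0,T)$ is the only solution on $[0,T)$ with its initial state.

*Proof:* Fix $x_0\in X$ and put $J=J(x_0)$. For $x$ near $x_0$, we have $J(x)\subset J$ and $\mathcal P_J(x)$ has a Slater point. This is also a Slater point for $\hat{\mathcal P}(x)$, because $q_j(x)>0$ for $j\notin J(x)$. Hence $X$ is open. By (9), $\ell(x,u^*(x))\le W_J(x)$. The right side is continuous near $x_0$, so $u^*$ is locally bounded.

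Every limit value of $u^*$ at $x_0$ is feasible for $\mathcal P(x_0)$ and has cost at most $W_J(x_0)$. Both conditions are convex, so they hold for every $u\in K(x_0)$. If in addition $v_j(x_0,u)=0$ for all $j\in J$, then $u$ is feasible and optimal for $\mathcal P_J(x_0)$. In that case $u=\hat u(x_0)$.

Along a solution, feasibility and (6) give the monotonicity in a). Consequently $J(x(t))$ is nondecreasing and right-continuous, and it changes at most $k$ times. Once $\eta_j=0$, it stays zero, and (5) forces $v_j=0$ almost everywhere. This proves a).

A solution from $x_0$ therefore has $u_J(x(t))\in K(x(t))$ for almost all small $t$. Continuity of $u_J$ and closedness of the graph of $K$ give b).

If two solutions agree at a regular state, both satisfy $\dot x=f+gu_J$ for a short time afterwards, with the same $J$. This equation is locally Lipschitz by Theorem 1, which proves c). ∎

Suppose $x\in Z$ is regular and $\nu(x)\ne0$. Then $u^*(x)\neq\bar u(x)$, since otherwise (10) would supply a second multiplier for $\bar{\mathcal P}(x)$, with $p=0$. By b), $u^*$ is discontinuous at $x$. By a), the equation $\dot x=f+gu^*$ has no Carathéodory solution from $x$. The motion on $Z$ is governed by $\bar u$, although the solver returns a different value there.

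## V. CONVERGENCE AND ACCURACY UNDER VANISHING CONSTRAINTS

### A. Properties of the Companion Programs

**Proposition 1:** Let $\mathcal O\subset Z$ be a compact set of regular states. It has a compact neighborhood $\mathcal N\subset X$ on which $\bar u$ and $\nu$ are Lipschitz and $u^*,\hat u$ are bounded. There are $\sigma,d_0,C>0$ such that the following hold on $\mathcal N$.

i) Let $u$ be $u^*$ or $\hat u$, with any multipliers $(p,\beta,\chi)$ of the corresponding program. Put $d=u-\bar u$, so that $v=Bd$. Then
$$\sigma|d|^2\le(\nu-p)\cdot v\le\nu\cdot v. \tag{12}$$

ii) For $u=\hat u$,
$$|p-\nu|+|\beta-\bar\beta|+|\chi-\bar\chi|\le C|d|, \tag{13}$$
and $x$ is regular if $|d|\le d_0$.

*Proof:* By compactness it suffices to work near one point $x_0\in\mathcal O$. The first assertions follow from Theorem 1 and (9). Choose $\sigma$ with $H\succeq\sigma I$. Subtracting two copies of (10) gives

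$$Hd+B^T(p-\nu)+A^T(\beta-\bar\beta)+A_{\rm EQ}^T(\chi-\bar\chi)=0. \tag{14}$$

Complementary slackness gives $\beta\cdot Ad\ge0\ge\bar\beta\cdot Ad$. Multiplying (14) by $d$ and using (11) proves (12).

Let $I_0$ index the rows of $A$ active at $\bar u(x_0)$. Near $x_0$, the matrix obtained by stacking $B$, $A_{\rm EQ}$ and $A_{I_0}$ has a bounded right inverse. The other rows of $A$ have slack at least $c$ at $\bar u(x)$.

If $|d|\le d_0$ with $d_0$ small, those other rows are also inactive at $\hat u$, and (14) gives (13). An active CLF row of $\hat{\mathcal P}(x)$ is $s_j^TB_j$, with $s_j\ne0$ because $q_j>0$. Hence LICQ holds.

If $|d|>d_0$, it suffices to bound the multipliers. Choose a bounded $\xi$ such that $A_{\rm EQ}\xi=0$, $A_i\xi=-1$ for $i\in I_0$, and $B_j\xi=-p_j/|p_j|$, read as $0$ when $p_j=0$. For a small fixed $c_0$, every row of $A$ has slack at least $c_0$ at $\tilde u=\bar u+c_0\xi$. By (10) and (11),

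$$\nabla_u\ell(x,\hat u)\cdot(\tilde u-\hat u)=c_0\sum_j|p_j|+p\cdot v+\beta\cdot(b-A\tilde u)\ge c_0\Big(\sum_j|p_j|+\sum_i\beta_i\Big).$$

The left side is bounded. This bounds $p$ and $\beta$, and then (10) bounds $\chi$. ∎

Since $v=\dot s+O(|\eta|)$, the right side of (12) is nearly a time derivative. This will control $d$ in mean square. The next proposition excludes narrow spikes.

**Proposition 2:** There are $\theta\in(0,1]$ and $C$ with the following property. Let a solution lie in $\mathcal N$ on $I=[t_1-\tau,t_1]$, and put $d(t)=\hat u(x(t))-\bar u(x(t))$. Suppose that

$$|\eta|\le R\ \text{ and }\ |d|\le2D\ \text{ on } I,\qquad |d(t_1)|\ge D>0,\qquad\tau\le\theta D.$$

Then $D\tau\le CR$.

*Proof:* The proof has three parts. We construct an energy, bound its derivative, and integrate.

*The energy.* At each time choose multipliers of $\hat{\mathcal P}$. By (13) and the Lipschitz continuity of $\nu$, we have $|p_j(t)-\nu_j(x(t_1))|\le C_1D$ on $I$, with $C_1$ independent of $\theta$. Call $j$ *loaded* if

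$$\alpha_j:=|\nu_j(x(t_1))|-(C_1+1)D\ge0.$$

Then, on $I$,

$$D\le|p_j|-\alpha_j\le CD\quad(j\text{ loaded}),\qquad |p_j|+|\nu_j|\le CD\quad(j\text{ unloaded}). \tag{15}$$

If $j$ is loaded and $\eta_j\ne0$, then $\lambda_js_j\ne0$. Its constraint is therefore active, and $\dot V_j=-2\gamma_jV_j$. So for a loaded index, $\eta_j$ vanishes either everywhere on $I$ or nowhere on $I$. In the first case $v_j\equiv0$.

Let $L$ be the set of loaded indices of the second kind. For $j\in L$ put $e_j=s_j/|s_j|$ and

$$m_j=q_j/|s_j|=e_j\cdot v_j.$$

The function $m_j$ is Lipschitz on $I$. Define

$$Y=\bar W-\hat W-\sum_{j\in L}\alpha_jm_j.$$

The Lagrangian of $\hat{\mathcal P}$ is quadratic in $u$, with minimum $\hat W$ at $\hat u$. Evaluating it at $\bar u$ and using (11) gives

$$Y=\tfrac12d^THd+\beta\cdot Ad+\sum_{j\notin L}p_j\cdot v_j+\sum_{j\in L}(|p_j|-\alpha_j)m_j.$$

Every term is nonnegative. Also $\beta\cdot Ad\le(\beta-\bar\beta)\cdot Ad\le C|d|^2$. With (15), this yields

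$$\tfrac\sigma2|d|^2\le Y\le CD|d|. \tag{16}$$

*The derivative.* On an interval where $J=J(x(t))$ is constant, apply (4) to $\bar W$ and $W_J$. By (13), the terms that do not differentiate $s_j$ or $q_j$ differ by $O(|d|)$. Thus, almost everywhere,

$$\frac{d}{dt}(\bar W-\hat W)=\sum_{j\notin J}\lambda_j\Theta_j+O(|d|),\qquad\Theta_j=\dot q_j-\dot s_j\cdot v_j.$$

The multipliers $\lambda_j$ need not be uniformly bounded. However, (7) and (11) give

$$\Theta_j\le-\tfrac12|v_j|^2+C|\eta_j|^2,\qquad\lambda_j|\eta_j|^2\le C\,p_j\cdot v_j\le CD. \tag{17}$$

In particular $\lambda_j\Theta_j\le CD$. For $j\in L$, let $v_j^\perp=v_j-m_je_j$. Then

$$|s_j|\dot m_j=\Theta_j+\dot s_j\cdot v_j^\perp\ge\Theta_j+|v_j^\perp|^2-C|\eta_j||v_j^\perp|\ge\Theta_j-C|\eta_j|^2.$$

Since $\lambda_j=|p_j|/|s_j|$, it follows from (15) and (17) that

$$\lambda_j\Theta_j-\alpha_j\dot m_j\le\frac{|p_j|-\alpha_j}{|s_j|}\Theta_j+C\lambda_j|\eta_j|^2\le-\frac{D|v_j|^2}{2|s_j|}+CD.$$

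Hence

$$\dot Y\le-\frac{cD}{R}\sum_{j\in L}|v_j|^2+CD. \tag{18}$$

Suppose $J$ increases to $J'$ at time $t'$. By (9), $\hat W(x(t))\le W_{J'}(x(t))$, and the right side tends to $\hat W(x(t'))$ as $t\uparrow t'$. So $Y(t')\le\liminf_{t\uparrow t'}Y(t)$, and (18) can be integrated across these finitely many times.

*Integration.* For $\theta$ small, (16) and (18) give $Y(t)\ge Y(t_1)-CD\tau\ge\sigma D^2/4$ on $I$. They also bound the integral of the negative term in (18) by $CD^2$. Therefore

$$|d|\ge cD\ \text{ on }I,\qquad\int_I\sum_{j\in L}|v_j|^2\,dt\le CRD. \tag{19}$$

By (11)–(13),

$$\sigma|d|^2\le C|d|\sum_{j\in L}|v_j|+\sum_{j\ \rm unloaded}\nu_j\cdot v_j.$$

For unloaded $j$, substitute $v_j=\dot s_j+O(R)$ and integrate by parts. Since $|\nu_j|\le CD$, $|\dot\nu_j|\le C$ and $|s_j|\le CR$, we get $\int_I\nu_j\cdot v_j\,dt\le C(DR+R\tau)\le CDR$. Young's inequality and (19) now give

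$$cD^2\tau\le\int_I|d|^2dt\le CRD,$$

which proves the claim. ∎

**Proposition 3:** Let $\varrho>0$, and suppose $V\asymp|\eta|^2$ along a trajectory. Suppose an absolutely continuous function $Y$ satisfies

$$|Y-V|\le C\varrho|\eta|,\qquad\dot Y\le-2\gamma V+C\varrho(|\eta|+\varrho).$$

Then $|\eta(t)|\le C'(e^{-\gamma t}|\eta(0)|+\varrho)$, with $C'$ independent of $\varrho$ and $t$.

*Proof:* For a large constant $\Lambda$, we have $Y+\Lambda\varrho^2\asymp|\eta|^2+\varrho^2$. Its square root $y$ satisfies $\dot y\le-\gamma y+C\varrho$. Integrating gives the bound. ∎

### B. Main Theorem

**Theorem 4: [Main Theorem]** Suppose the following.

H4.1) The objectives satisfy A1 and A2.

H4.2) $\mathcal O\subset Z$ is compact, and $\bar{\mathcal P}(x)$ satisfies LICQ for each $x\in\mathcal O$.

Then there are a neighborhood $\mathcal N$ of $\mathcal O$ and a constant $C$ with the following properties. Write $R(t)=e^{-\gamma t}|\eta(x(0))|$. Parts a)–c) hold as long as the true and measured states remain in $\mathcal N$, with $t\le t'\le t+1$ in the integrals.

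a) Every solution satisfies, for $t>0$,
$$|\hat u(x(t))-\bar u(x(t))|\le C\Big(R(t)^{1/2}+\frac{R(t)}t\Big),\qquad\int_t^{t'}|u-\bar u(x)|^2\le CR(t). \tag{20}$$
The state is regular for $t\ge C|\eta(x(0))|$, so solutions cannot branch after that time.

b) For $h,\delta\le1$, every $(h,\delta)$-implementation satisfies
$$|\eta(x(t))|+\int_t^{t'}|u-\bar u(x)|^2\le C\big(R(t)+h+\delta^{2/3}\big). \tag{21}$$

c) If $n_j=1$, every such implementation also satisfies
$$|\eta_j(x(t))|\le C\big(e^{-\gamma_jt}|\eta_j(x(0))|+h+\delta\big).$$

d) Suppose $n_j\ge2$ and $\nu_j(x_0)\ne0$ at some $x_0\in\mathcal O$. Then there are $T,c>0$ such that, for every sufficiently small $\delta>0$ and every $h>0$, some $(h,\delta)$-implementation from $x_0$ stays in $\mathcal N$ on $[0,T]$ and satisfies
$$|\eta_j(x(T))|\ge c\,\delta^{2/3}.$$

*Proof:* Take $\mathcal N$ from Proposition 1. We prove the four parts in order.

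**Part a).** Theorem 3 gives $|\eta(x(t))|\le CR(t)$. Let $E=\nu(x)\cdot s(x)$. By (7) and the Lipschitz continuity of $\nu$, every trajectory in $\mathcal N$ with bounded input satisfies

$$|E|\le C|\eta|,\qquad\nu(x)\cdot v(x,u)=\dot E+O(|\eta|). \tag{22}$$

Integrating (12) proves the second bound in (20).

For the first bound, let $\tau_0=\min(t,1)$. Let $R\le CR(t)$ be the maximum of $|\eta|$ on $[t-\tau_0,t]$, and put

$$S=\sup_{t_1\in[t-\tau_0,t]}(t_1-t+\tau_0)|d(t_1)|.$$

We may assume $S>0$. Choose $t_1$ so that $a=t_1-t+\tau_0$ and $D=|d(t_1)|$ satisfy $aD\ge2S/3$. On $[t_1-a/4,t_1]$ we then have $|d|\le4S/(3a)\le2D$.

Apply Proposition 2 with $\tau=\min(a/4,\theta D)$. It gives $aD\le CR$ or $D^2\le CR$. In either case,

$$\tau_0|d(t)|\le S\le C(R+\tau_0R^{1/2}).$$

Since $R$ is bounded, (20) follows. Finally, shrink $\mathcal N$ so that the square-root term in (20) is at most $d_0/2$. Proposition 1 ii) then gives the regularity claim.

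**Part b).** Let $y$ be the most recent measured state. Put $d=u-\bar u(y)$, $\omega=h+\delta$, and $\varrho=h+\delta^{2/3}\ge\omega$. Then $|x-y|\le C\omega$ and $v(y,u)=B(y)d$. By (12) at $y$ and (22),

$$\sigma|d|^2\le\dot E+C(|\eta|+\omega). \tag{23}$$

On the current sampling interval, (7) gives $|\dot s|\le C(|d|+|\eta|+\omega)$. Hence

$$|s(x)-s(y)|\le C\delta+Ch(|d|+|\eta|+\omega).$$

Since $s_j(y)\cdot v_j(y,u)\le q_j(y)$, equation (6) yields

$$\begin{aligned}\dot V_j+2\gamma_jV_j&\le(s_j(x)-s_j(y))\cdot v_j(y,u)+s_j(x)\cdot(v_j(x,u)-v_j(y,u))+q_j(y)-q_j(x)\\&\le C\big(\delta|d|+h|d|^2+\omega(|\eta|+\omega)\big).\end{aligned}$$

Now $2\delta|d|\le\delta^{2/3}|d|^2+\delta^{4/3}$, so

$$\dot V\le-2\gamma V+C_2\varrho|d|^2+C\varrho(|\eta|+\varrho).$$

By (23), Proposition 3 applies to $Y=V-C_2\varrho E/\sigma$. This bounds $|\eta|$. Integrating (23) and using $|\bar u(x)-\bar u(y)|\le C\omega$ completes (21).

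**Part c).** Choose $D=C\omega$ so that $|s_j(x)-s_j(y)|\le D$. Define

$$\tilde s=\operatorname{sign}(s_j(x))\max(|s_j(x)|-D,0),\qquad Y=V_j-\tfrac12\big(s_j(x)^2-\tilde s^2\big).$$

Then $|Y-V_j|\le C\omega|\eta_j|$. By (6) and (7),

$$\dot Y=\dot V_j-(s_j-\tilde s)\dot s_j=-2\gamma_jV_j+\tilde s\,v_j(y,u)-q_j(x)+O(\omega|\eta_j|).$$

Because $s_j$ is scalar, $\tilde s$ is a multiple of $s_j(y)$ by a factor in $[0,1]$. Therefore

$$\tilde s\,v_j(y,u)\le q_j(y)\le q_j(x)+C\omega(|\eta_j|+\omega).$$

Apply Proposition 3 to objective $j$ with $\varrho=\omega$.

**Part d).** In this part $F,G,P,s,q,\nu$ refer to objective $j$. Use local coordinates $(\eta,z)$ near $x_0$. Write $(\zeta,z)$ for the point with $\eta_j=\zeta$ and all other errors zero. Let $\bar x(t)=(0,\bar z(t))$ be the solution from $x_0$, which is $C^1$, and let $\bar F,\bar G$ be the values of $F,G$ along it.

For small $v\in\mathbb R^{n_j}$, replace the constraint $v_j=0$ in $\bar{\mathcal P}(y)$ by $v_j=v$. Let $u(y,v)$ be the minimizer and $\pi(y,v)$ the multiplier of that constraint. Both are Lipschitz near $(x_0,0)$, and $\pi(y,0)=\nu(y)\ne0$. The calculation following (14) gives

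$$\pi(y,v)\cdot v\le\nu(y)\cdot v-c|v|^2. \tag{24}$$

If $y=(\zeta,z)$ and $\rho>0$ satisfy

$$s(y)=\rho\,\pi(y,v),\qquad\pi(y,v)\cdot v=q(y)/\rho, \tag{25}$$

then $\zeta\ne0$, and $u(y,v)$ meets the KKT conditions of $\hat{\mathcal P}(y)$ with $\lambda_j=1/\rho$. Thus $\hat u(y)=u(y,v)$.

We will fix small numbers $T,\vartheta>0$ and then let $\kappa\to0$, with $r=\vartheta\kappa^2$. Constants below do not depend on $T,\vartheta,\kappa$.

*Step 1: a growing reference.* Mollify $\nu(\bar x(t))$ to obtain a $C^1$ function $w$ with $|w-\nu(\bar x)|\le\kappa$ and $|\dot w|\le C$. Define $\zeta^\circ$ by the linear equation

$$\dot\zeta^\circ=\bar F\zeta^\circ+\bar Gv^\circ,\qquad v^\circ=rw+rt\dot w-(\dot{\bar G}^TP+\bar G^TP\bar F)\zeta^\circ,\qquad\zeta^\circ(0)=0.$$

Then $v^\circ$ is continuous and

$$\bar G^TP\zeta^\circ=rtw,\qquad|\zeta^\circ|\asymp rt,\qquad|v^\circ-rw|\le Crt. \tag{26}$$

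*Step 2: two measurements whose responses bracket $v^\circ$.* Fix $t\in(0,T]$ and $z$ with $|z-\bar z(t)|\le\kappa$. Put $\rho=rt$ and $y(a)=(\zeta^\circ+\bar Ga,z)$. For $|v|\le2\kappa$, consider the map

$$a\mapsto a+\rho\,\pi(y(a),v)-s(y(a)),\qquad|a|\le\kappa.$$

Its Lipschitz constant is $O(\kappa)$, because $G^TPG=I$. By (26), its value at $0$ is $O(\rho\kappa)$. It therefore has a fixed point $a(v)=O(\rho\kappa)$ that is continuous in $v$. The point $y_v=y(a(v))$ satisfies the first equation of (25), and $0\le q(y_v)/\rho\le C\rho$.

Let $\varphi(v)=\pi(y_v,v)\cdot v-q(y_v)/\rho$. For small $T$ and $\kappa$, (26) gives

$$\varphi(v^\circ)\ge r|w|^2-Cr(\kappa+T)>0.$$

Since $n_j\ge2$, there is a unit vector $e$ orthogonal to $\nu(y(0))$. For small $\vartheta$, (24) gives

$$\varphi(v^\circ\pm\kappa e)\le Cr-c\kappa^2<0.$$

So $\varphi$ has zeros $v^-$ and $v^+$ on this segment, on opposite sides of $v^\circ$. The points $y^\pm=y_{v^\pm}$ lie within $Cr\kappa$ of $(\zeta^\circ(t),z)$ and satisfy $\hat u(y^\pm)=u(y^\pm,v^\pm)$.

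*Step 3: tracking the reference.* Divide $[0,T]$ into equal steps, and hold $\hat u(x_0)$ on the first. Let $\xi(t)$ be $\eta(x(t))$ with $\zeta^\circ(t)$ subtracted from block $j$. At each later grid time $t_i$, apply Step 2 with $z=z(t_i)$. Choose the sign for which

$$\xi_j(t_i)\cdot G(x(t_i))\,(v^\pm-v^\circ(t_i))\le0,$$

and hold $\hat u(y^\pm)$ until the next grid time. Below, $o(1)$ refers to the step length tending to zero.

As long as $|\xi|\le r\kappa$ and $|z-\bar z|\le\kappa$, the chosen point is within $Cr\kappa+o(1)$ of $x(t)$. Hence $v_j(x,u)-v^\pm$ and all $v_l(x,u)$ with $l\neq j$ are $O(r\kappa)+o(1)$. The terms $(F-\bar F)\zeta^\circ$ and $(G-\bar G)v^\circ$ are $O(r\kappa)$ as well. Moreover $|u-\bar u(\bar x)|\le C\kappa+o(1)$. By (5) and the choice of sign,

$$\tfrac d{dt}|\xi|^2\le C(r\kappa)^2+o(1),\qquad|\dot z-\dot{\bar z}|\le C\kappa+o(1).$$

If $CT<1/2$ and the steps are short, both bounds therefore persist on $[0,T]$. For small $\kappa$, (26) then gives $|\eta_j(x(T))|\ge cTr$.

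*Step 4: realization by $u^*$.* By Theorem 3 b), each held value $\hat u(y)$ is a limit of convex combinations of values $u^*(y')$ with $y'\to y$. On each step, cycle rapidly through such points $y'$ as measured states, with the corresponding time fractions.

The resulting inputs are bounded and converge weakly to the input of Step 3. Since (1) is affine in $u$, the trajectories converge uniformly. For every $h>0$ we obtain an $(h,Cr\kappa)$-implementation with $|\eta_j(x(T))|\ge cTr/2$. Choosing $\kappa$ by $C\vartheta\kappa^3=\delta$ makes $r$ a fixed multiple of $\delta^{2/3}$. ∎

## VI. APPLICATION TO PERIODIC GAITS

Suppose the state is reset by a smooth map $\Delta$ when it reaches a closed set $\mathcal S$. The next result extends the gait stabilization theorem of [2] to the possibly discontinuous controller (8). It allows redundant inputs, in which case the cost itself shapes the zero dynamics.

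**Theorem 5:** Assume A1, A2 and the following.

H5.1) A solution $\bar x:[0,T]\to Z$ of $\dot x=f+g\bar u$ visits only regular states. It meets $\mathcal S$ only at time $T$, at a point $x^*$ with $\Delta(x^*)=\bar x(0)$. Near $x^*$, the set $\mathcal S$ is a smooth hypersurface transverse to $\bar x$.

H5.2) $V(\Delta(x))\le L_\Delta^2V(x)$ for $x\in\mathcal S$ near $x^*$, where $L_\Delta e^{-\gamma T}<1$.

H5.3) $x^*$ is an exponentially stable fixed point of the return map $\Pi$ defined by $\Delta$ and $f+g\bar u$ on $\mathcal S\cap Z$.

Then there are $C$ and $\vartheta<1$ such that every maximal solution from $x_0\in\mathcal S$ near $x^*$ has infinitely many impacts. Its pre-impact states satisfy

$$|x_i-x^*|\le C\vartheta^i\big(|x_0-x^*|+|\eta(x_0)|^{1/2}\big). \tag{27}$$

If $B$ and $A_{\rm EQ}$ have $n$ rows in total, the exponent $1/2$ can be replaced by $1$, and the gait is exponentially stable.

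*Proof:* Let $\mathcal O$ be the arc $\bar x$, extended slightly past $T$. Given $x\in\mathcal S$ near $x^*$, transversality provides $x'\in\mathcal S\cap Z$ with $|x-x'|\le C|\eta(x)|$.

A solution from $\Delta(x)$ obeys $\dot x=f+g\bar u+gd$, and (20) gives $\int|d|\le C|\eta(x)|^{1/2}$ over one step. By Gronwall's inequality it stays within $C|\eta(x)|^{1/2}$ of the solution from $\Delta(x')$, and hence in $\mathcal N$. The latter solution crosses $\mathcal S$ transversally, so the two impact times differ by at most $C|\eta(x)|^{1/2}$. The next pre-impact state $x^+$ therefore satisfies

$$|x^+-\Pi(x')|\le C|\eta(x)|^{1/2},\qquad V(x^+)\le\vartheta_0V(x),$$

with $\vartheta_0<1$ by H5.2.

The map $\Pi$ is Lipschitz, and by H5.3 some iterate $\Pi^{l}$ at least halves the distance to $x^*$. Thus

$$|x_{i+l}-x^*|\le\tfrac12|x_i-x^*|+C|\eta(x_i)|^{1/2}.$$

The intermediate states are within $C(|x_i-x^*|+|\eta(x_i)|^{1/2})$ of $x^*$. Since $|\eta(x_i)|$ decays geometrically, the iterates stay near $x^*$ and (27) follows.

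In the last case, $d=\Xi(x)v$ for a smooth matrix $\Xi$. Substituting $v=\dot s+O(|\eta|)$ and integrating by parts gives $|\int_0^tgd|\le C|\eta(x)|$. The same argument then applies with exponent $1$. ∎

For RES-CLFs with $c_3P\prec Q$ and $\Delta(\mathcal S\cap Z)\subset Z$, one has $L_\Delta=O(1/\varepsilon)$ and $\gamma=c_3/(2\varepsilon)$. Hypothesis H5.2 then holds for small $\varepsilon$, while H5.1 and H5.3 do not depend on $\varepsilon$.

## VII. CASE STUDY: TWO ANALYTIC EXAMPLES

Both examples have $\dot\eta=u$, $V=|\eta|^2/2$, $\gamma=1$ and $v=u+2\eta$, with no physical constraints. The CLF constraint is $\eta\cdot u\le-|\eta|^2$, and $\bar u=-2\eta$.

### A. The Square Root in (20) Is Sharp

Let $\eta$ be scalar, add a state $z$ with $\dot z=1$, and take $\ell=\frac12(u-z)^2$. Start at $(\eta,z)=(-r,-1)$ with $r>0$ small. While $\eta<0$, the input is $u=\max(z,|\eta|)$.

Thus $\eta=-re^{-t}$ until $z$ reaches $|\eta|$, at a value $z_1\sim r/e$. Afterwards $u=z$, and $\eta$ reaches zero when $z^2=z_1^2+2z_1$. Just before this time, which is close to $1$,

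$$u-\bar u\sim(2r/e)^{1/2}.$$

So the exponent $1/2$ cannot be increased. The input then drops to zero, as Theorem 3 requires, although $u^*=z>0$.

### B. Both Residual Terms in (21) Are Sharp

Let $\eta\in\mathbb R^2$ and $\ell=\frac12|u-(1,0)|^2$. For small $r>0$, put $a=(r^3/(1-r))^{1/2}$. Projection onto the constraint gives

$$u^*(r,\pm a)=(0,\mp a/r).$$

For any period $h\le2r$, let the measured states alternate between $(r,\pm a)$. This is consistent with a periodic trajectory whose true sampled states alternate between $(r,\pm ah/(2r))$. The measurement error is $a(1-h/(2r))$.

For $h=2r$ there is no measurement error, and $|\eta|\ge h/2$ forever. As $h\to0$, an error of at most $\delta=a$ sustains $|\eta|\ge r\sim\delta^{2/3}$. In both cases $|u-\bar u|^2\sim r$, so the input bound in (21) is sharp as well.

## VIII. CASE STUDY: THE COMPASS GAIT WALKER

Consider the fully actuated model $M(\mathbf q)\ddot{\mathbf q}+N(\mathbf q,\dot{\mathbf q})=u$ of [13, Section VII]. The cost is $\frac12|u|^2$. There is one RES-CLF for $\eta=(\mathbf q-\mathbf q^d,\dot{\mathbf q})$, and we take $c_3P\prec Q$.

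Here $Z$ is the single point $x^*=(\mathbf q^d,0)$, the CLF has two input channels, and $B$ is invertible. Every state is regular, and

$$\bar u(x^*)=N(x^*),\qquad\nu(x^*)=-B(x^*)^{-T}N(x^*).$$

Suppose the gravity torque $N(x^*)$ is nonzero, which is the case in which [13] found the discontinuity.

By Theorem 3, each initial state has exactly one solution, and it converges to $x^*$. By Theorem 4 a), the torque converges to $N(x^*)$ with error $O(e^{-\gamma t/2})$, although the QP returns zero at $x^*$. By Theorem 4 b) and d), the worst-case error near $x^*$ under fast sampling is of exact order $\delta^{2/3}$.

Now give each joint its own RES-CLF and keep the same cost. The feedback is still discontinuous at $x^*$, because $\nu(x^*)\ne0$. Uniqueness and torque convergence persist, and Theorem 4 c) reduces the residual error to $O(h+\delta)$.

## IX. CONCLUSION

Under the assumptions of this paper, a vanished CLF constraint acts on the closed loop as an equality. Near regular zero dynamics, the input approaches that of the inverse dynamics QP, and gaits that are stable for that QP are stabilized by sufficiently rapid CLFs.

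The discontinuity does affect sensitivity to measurement error. The worst-case order is $\delta^{2/3}$ for a CLF with several channels and a nonzero inverse dynamics multiplier, and at most $\delta$ for a CLF with one channel. For a multi-channel CLF whose multiplier vanishes on $\mathcal O$, only the upper bound is proved here. CLF constraints relaxed by slack variables are not treated.

## REFERENCES

[1] D. R. Agrawal, H. Lee, and D. Panagou, "Reformulations of quadratic programs for Lipschitz continuity," arXiv:2508.18530, 2025.

[2] A. D. Ames, K. Galloway, K. Sreenath, and J. W. Grizzle, "Rapidly exponentially stabilizing control Lyapunov functions and hybrid zero dynamics," *IEEE Trans. Automatic Control*, vol. 59, no. 4, pp. 876–891, 2014.

[3] A. D. Ames and M. Powell, "Towards the unification of locomotion and manipulation through control Lyapunov functions and quadratic programs," in *Control of Cyber-Physical Systems*. Springer, 2013, pp. 219–240.

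[4] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[5] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[6] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[7] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[8] R. A. Freeman and P. V. Kokotović, *Robust Nonlinear Control Design*. Birkhäuser, 1996.

[9] W. W. Hager, "Lipschitz continuity for constrained processes," *SIAM J. Control and Optimization*, vol. 17, pp. 321–338, 1979.

[10] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[11] Y. S. Ledyaev and E. D. Sontag, "A Lyapunov characterization of robust stabilization," *Nonlinear Analysis*, vol. 37, pp. 813–840, 1999.

[12] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," arXiv:2311.13167, 2023.

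[13] B. J. Morris, M. J. Powell, and A. D. Ames, "Continuity and smoothness properties of nonlinear optimization-based feedback controllers," in *IEEE Conf. Decision and Control*, 2015.

[14] J. Reher, C. Kann, and A. D. Ames, "An inverse dynamics approach to control Lyapunov functions," arXiv:1910.10824, 2019.

[15] S. M. Robinson, "Strongly regular generalized equations," *Mathematics of Operations Research*, vol. 5, pp. 43–62, 1980.

[16] A. J. Taylor, V. D. Dorobantu, Y. Yue, P. Tabuada, and A. D. Ames, "Sampled-data stabilization with control Lyapunov functions via quadratically constrained quadratic programs," arXiv:2103.03937, 2021.

[17] A. R. Teel, R. Goebel, B. Morris, A. D. Ames, and J. W. Grizzle, "A stabilization result with application to bipedal locomotion," in *IEEE Conf. Decision and Control*, 2013.

[18] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.
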